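# The search space of the Riemannian logarithm on the Stiefel manifold: global rank bounds and their sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many dimensions a shortest curve between two orthonormal $p$-frames in $\mathbb R^n$ needs. We use the Riemannian metrics of Hüper, Markina and Silva Leite, parametrized by $\beta>0$ so that $\beta=\frac12$ is the canonical and $\beta=1$ the Euclidean metric. Suppose that the two frames together span $p+r$ dimensions. Zimmermann and Hüper showed that, within the injectivity radius, the minimal geodesic stays in this span. On the cut locus this can fail.

We prove three results. (1) For $0<\beta<1$ and arbitrary endpoints, every minimal geodesic spans at most $p+1+r\lceil\log_2\frac{32}{1-\beta}\rceil^2$ dimensions. (2) For $n\ge2p$ and $1\le r\le p$, the worst-case number of dimensions needed beyond $p$ has the exact order $\min\{p,\,r\log^2\frac2{1-\beta}\}$ if $\beta<1$, and it equals $p$ if $\beta\ge1$. (3) Under the Euclidean metric and for $r\ge1$, the distance is attained up to a small relative error $\tau$ in $p+O(r\log^2\frac1\tau)$ dimensions. This order is optimal when $p$ is large enough and $n\ge 2p$.

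## 1. Introduction

Intrinsic averaging, interpolation and clustering of orthonormal frames require shortest curves on the Stiefel manifold $St(n,p)=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$. The initial velocity $\Delta$ of a minimal geodesic from $U$ to $\widetilde U$, parametrized on $[0,1]$, is called a *Riemannian logarithm* of $\widetilde U$ at $U$. It is computed iteratively, and for the canonical metric with $2\le p\le n-2$ no closed form exists [11]. The size of the matrices in the iteration depends on the answer to the following question:

> Given $U,\widetilde U\in St(n,p)$, how small a subspace of $\mathbb R^n$ is certain to carry a minimal geodesic from $U$ to $\widetilde U$?

Two ranks govern the answer,
$$r=\operatorname{rank}\big((I-UU^T)\widetilde U\big),\qquad s=\operatorname{rank}\big((I-UU^T)\Delta\big).$$
We call $r$ the *defect* of the pair and $s$ the *normal rank* of $\Delta$. The defect is the number of nonzero principal angles between the two column spaces. The endpoints span $p+r$ dimensions, the geodesic spans $p+s$ dimensions, and $r\le s\le p$. The search space theorem of Zimmermann and Hüper [13, Section 3.2] gives $s=r$ within the injectivity radius. In this work, no restriction is placed on the distance of the endpoints.

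**Original contributions.**

- For $0<\beta<1$, every logarithm satisfies $s\le1+r\lceil\log_2\frac{32}{1-\beta}\rceil^2$ (Theorem 6). The bound involves neither $n$ nor $p$.
- For $n\ge2p$ and $r\ge1$, the minimum of this bound and $p$ is sharp up to an absolute factor, simultaneously in $p$, $r$ and $\beta<1$ (Theorem 13). This remains true if one asks for only one logarithm of small normal rank.
- For $\beta\ge1$ and $n\ge2p$, there are pairs of defect one all of whose logarithms have normal rank $p$ (Theorem 9).
- For the Euclidean metric, we determine the worst-case error in length caused by restricting to $p+k$ dimensions. For $r\ge1$, and uniformly in $n$ and $p$, it decays root-exponentially in $k/r$ and no faster (Theorem 12).

**Related work.** The local reduction goes back to [12] for the canonical metric. For the whole family, it was obtained in [13] and independently by Nguyen [8]. The closest later result is due to Mataigne, Zimmermann and Miolane [6, Remark 3.1 and Appendix A]. They point out that $s>r$ does occur and show that it can occur only on the cut locus. For $\beta\ge1$, [5, Theorem 5.6] provides minimal geodesics from $U$ to $-U$ with $s=p$. If $\beta>1$, this pair is easily seen to force $s=p$, so the essential case of Theorem 9 is $\beta=1$. We are not aware of a published bound on $s$ in terms of $r$ that covers the cut locus for all $\beta<1$.

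The proofs borrow ideas from rational approximation. Root-exponential convergence from geometrically spaced nodes is due to Newman [7], and tapered node densities are analyzed in [10]. Beckermann and Townsend [1] use extremal rational functions to turn an exact low-rank relation into quantitative estimates, and Lemma 5 follows that principle.

**Notational specifics.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\|H\|_{L^2}^2=\int_0^1|H|^2dt$. Moreover, $\operatorname{sym}X=\frac12(X+X^T)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n>p$.

## 2. The Stiefel manifold

This section collects the known facts that we use. For background, see [3, 4, 13].

### The family of metrics

The metrics of [4] are given by
$$\|\Delta\|_\beta^2=\beta\,|U^T\Delta|^2+|(I-UU^T)\Delta|^2,\qquad\beta>0 .$$
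The parameter $\alpha$ of [4, 13] is related to $\beta$ by $\beta=\frac1{2(\alpha+1)}$. We put $\varepsilon=1-\beta$.

The minimal geodesics are the minimizers of the energy $\mathcal E_\beta(Y)=\int_0^1\|\dot Y\|_\beta^2\,dt$ for given endpoints. The minimum is the squared distance $\operatorname{dist}_\beta(U,\widetilde U)^2$. For $\beta\le1$ we have $\beta\mathcal E_1\le\mathcal E_\beta\le\mathcal E_1$, cf. [5]. Hence every $\beta$-minimal geodesic $Y$ satisfies
$$\mathcal E_1(Y)\le\beta^{-1}\operatorname{dist}_1(U,\widetilde U)^2\qquad(\beta\le1).\tag{1}$$

### Geodesics in adapted coordinates

Left multiplication by $O(n)$ is an isometry. For a tangent vector of normal rank $s$, we may therefore assume
$$U=E:=\begin{pmatrix}I_p\\0\end{pmatrix},\qquad\Delta=\begin{pmatrix}A\\B\end{pmatrix},\qquad A^T=-A,\quad B\in\mathbb R^{s\times p},\quad\operatorname{rank}B=s,$$
where $\mathbb R^{p+s}$ is embedded in $\mathbb R^n$ by appending zeros. By [13, Section 3.1] or [8, Theorem 1], the geodesic is
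$$Y(t)=Z(t)\,e^{t(1-2\beta)A},\qquad Z(t)=e^{t\Omega}E,\qquad\Omega=\begin{pmatrix}2a&-B^T\\B&0\end{pmatrix},\quad a=\beta A.\tag{2}$$
Computing $\Omega^2E$ gives
$$\ddot Z-2\dot Za+ZB^TB=0 .\tag{3}$$
We will work with
$$V=e^{-\Omega},\qquad\mathcal F=\{0\}\times\mathbb R^s,\qquad\mathcal K=\{w\in\mathcal F\mid Vw\in\mathcal F\}.$$
Note that $\Omega\mathcal F\perp\mathcal F$ and that $\Omega$ is injective on $\mathcal F$. The space $\mathcal K$ consists of the vectors of $\mathbb R^{p+s}$ that are orthogonal to the columns of both endpoints. Thus $\dim\mathcal K=s-r$.

### The search space: state of the art

The next statement contains the reductions of [13] and [6]. We include the short argument.

**Proposition 1.** *Let $\beta>0$, and let the columns of $Q_r$ be an orthonormal basis of the range of $(I-UU^T)\widetilde U$. Every logarithm of normal rank $s$ has the form*
$$\Delta=UA+Q_rB_r+Q_eB_e,\qquad(U\;\,Q_r\;\,Q_e)\in St(n,p+s).\tag{4}$$
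*Replacing $Q_e$ by any other orthonormal extension of $(U\;\,Q_r)$ of the same size gives again a logarithm. If the logarithm is unique, then $s=r$.*

*Proof.* By (2), the range of $(I-UU^T)\Delta$ contains that of $Q_r$, which gives (4). Orthogonal maps that fix the columns of $(U\;\,Q_r)$ fix both endpoints, so they map logarithms to logarithms. If $s>r$, replacing $Q_e$ by $-Q_e$ changes $\Delta$. ∎

## 3. A global bound on the search space

We show that a geodesic whose normal rank is much larger than its defect can be shortened when $\beta<1$.

### 3.1. An energy identity

For a function $H$ on $[0,1]$ whose values are matrices with $p$ columns, define
$$q(H)=\int_0^1|\dot H|^2-2\langle\dot H,Ha\rangle-|HB^T|^2\,dt .$$
This form is the sum of its values on the rows of $H$. For complex $H$, it is the sum of the values on the real and imaginary parts. We call $H$ a *Dirichlet function* if it has a square-integrable derivative and vanishes at $t=0,1$. By (3) and integration by parts, the associated bilinear form satisfies
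$$q(TZ,H)=0\quad\text{for every constant matrix }T\text{ and every Dirichlet function }H.\tag{5}$$

**Lemma 2.** *Let $Y$ be as in (2), and let $Y'=Z'e^{t(1-2\beta)A}$ be any curve in $St(n,p)$ with the same endpoints. Then*
$$\mathcal E_\beta(Y')-\mathcal E_\beta(Y)=q(Z'-Z)-\varepsilon\,\|Z'^T\dot Z'-2a\|_{L^2}^2 .\tag{6}$$

*Proof.* With $D=Z'^T\dot Z'-2a$, we have
$$\|\dot Y'\|_\beta^2=|\dot Z'|^2-|D+2a|^2+\beta|D+A|^2=|\dot Z'|^2-2\langle\dot Z',Z'a\rangle-\varepsilon|D|^2+\text{const}.$$
Since $|Z'B^T|=|B|$, the energy equals $q(Z')-\varepsilon\|D\|_{L^2}^2$ up to a constant independent of $Z'$. Finally, $D=0$ for $Z'=Z$, and $q(Z')=q(Z)+q(Z'-Z)$ by (5). ∎

**Lemma 3.** *Let $0<\beta<1$, and let $Y$ be minimal in $St(n,p)$ with $n>p+s$. For every smooth Dirichlet function $\Xi$ with values in $\mathbb R^{n\times p}$ and $Z^T\Xi$ skew-symmetric,*
$$q(\Xi)\ge\varepsilon\,\|\Xi^T\dot Z+Z^T\dot\Xi\|_{L^2}^2 .\tag{7}$$
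*Moreover, $\|a\|_2\le\beta\pi$, $\|B\|_2\le\pi$ and $\|\Omega\|_2\le(2-\varepsilon)\pi$.*

*Proof.* The orthonormal polar factor of $Z+\sigma\Xi$ equals $Z+\sigma\Xi+O(\sigma^2)$ in $C^1$. Inserting it into (6) and letting $\sigma\to0$ gives (7).

Let $A_0$ arise from $A$ by reducing the angles in its real Schur form modulo $2\pi$ to $[-\pi,\pi]$. The curve $Y(t)e^{t(A_0-A)}$ has the endpoints of $Y$ and the energy $\beta|A_0|^2+|B|^2$. Minimality forces $\|A\|_2\le\pi$.

Take a unit vector $u\perp\mathbb R^{p+s}$. Then (7) with $\Xi=uh$ shows that $q(h)\ge0$ for all smooth Dirichlet rows $h$. For a unit vector $x\in\mathbb C^p$, write $x^*ax=i\gamma$ and choose $h=\sin(\pi t)e^{-i\gamma t}x^T$. This gives
$$0\le2q(h)=\pi^2-\gamma^2-|Bx|^2,$$
so $\|B\|_2\le\pi$.

An eigenvector of $\Omega$ for an eigenvalue $i\omega\ne0$ has a nonzero upper block $x$, which we normalize. The eigenvalue equation implies $(\omega^2+2i\omega a-B^TB)x=0$. Hence $(\omega-\gamma)^2=\gamma^2+|Bx|^2\le\pi^2$, and $|\omega|\le\pi+\beta\pi$. ∎

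### 3.2. Almost invariant directions

**Lemma 4.** *For $m\ge1$ and $N=\frac12(m+1)(m+2)$, there are $\tau_1,\dots,\tau_N\in[0,1)$ such that*
$$b(z)=\prod_{l=1}^N\frac{z-\tau_l}{1-\tau_lz}\qquad\text{satisfies}\qquad\int_0^1|b(\tau)|\,d\tau\le\tfrac{16}5\,4^{-m}.$$

*Proof.* In the variable $y=\frac{1-\tau}{1+\tau}\in[0,1]$, the factors have modulus $\frac{|y-y_l|}{y+y_l}\le1$, and $|d\tau|\le2|dy|$. Place a zero of multiplicity $m+1-j$ at $y=4^{-j}$ for $0\le j\le m$. On $[4^{-j-1},4^{-j}]$ with $j<m$, the two factors that vanish at the ends have a product of modulus at most $\frac19$. Hence $|b|\le9^{j-m}$ there, and the integral is at most
$$2\Big(4^{-m}+\tfrac34\sum_{j=0}^{m-1}4^{-j}9^{j-m}\Big)\le\tfrac{16}5\,4^{-m}.\qquad∎$$

Let $J$ be the real skew-symmetric matrix that acts as $i\operatorname{sgn}\omega$ on the eigenspace of $\Omega$ for $i\omega$, and let $L=\pi J-\Omega$. On the range of $\Omega$ we have $J^2=-I$. If $\|\Omega\|_2<2\pi$, then on this range $e^{tL}=(-V)^t$, with the principal branch of the power.

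A small defect provides many vectors that stay in $\mathcal F$ under integer powers of $V$. The next lemma finds vectors that almost stay in $\mathcal F$ under fractional powers.

**Lemma 5.** *Let $0<\varepsilon<1$, $\|\Omega\|_2\le(2-\varepsilon)\pi$ and $s\ge2+r\lceil\log_2(32/\varepsilon)\rceil^2$. Then there is $W\in\mathbb R^{(p+s)\times2}$ with columns in $\mathcal K\cap\operatorname{ran}\Omega$ such that $\Omega W$ has orthonormal columns and $R(t)=E^Te^{tL}W$ satisfies*
$$R(0)=R(1)=0,\qquad\|\dot R(t)\|_2\le\eta:=\frac{\sqrt\varepsilon}{25}\quad(0\le t\le1).$$

*Proof.* Let $m=\lceil\log_2(8/\varepsilon)\rceil\ge4$, and take $N$ and $b$ from Lemma 4.

*Step 1: choice of the vectors.* Put $\mathcal F_l=\{v\mid v,Vv,\dots,V^lv\in\mathcal F\}$. Then $\mathcal F_{l+1}=\{v\in\mathcal F_l\mid V^lv\in\mathcal K\}$, and $\mathcal K$ has codimension $r$ in $\mathcal F$. Hence $\dim\mathcal F_l\ge s-lr$. Since $2N+4\le(m+2)^2$, we get $\dim\mathcal F_{2N+4}\ge2$.

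Let $\chi(z)=z\prod_l(z-\tau_l)(1-\tau_lz)$. For $v_0\in\mathcal F_{2N+4}$, set
$$v=\chi(V)v_0,\qquad u=(I-V)v,\qquad w=(I-V)u .$$
Counting degrees shows that $v,u,w\in\mathcal K$ and
$$\phi(V)\chi(V)^{-1}w\in\mathcal F\quad\text{for all real polynomials }\phi\text{ with }\deg\phi\le2N+2.\tag{8}$$
The normal matrices $I-V$ and $\Omega$ have the same kernel, which meets $\mathcal F$ trivially. Therefore $w\in\operatorname{ran}\Omega$, and $v_0\mapsto\Omega w$ is injective. We take as columns of $W$ two such vectors $w$ with orthonormal images under $\Omega$. Then $R(0)=E^TW=0$ and $R(1)=-E^TVW=0$. It remains to prove $|\frac d{dt}E^Te^{tL}w|\le\eta|\Omega w|$ for every $v_0$.

*Step 2: a bound on $u$.* For $0<\theta\le\pi-\varepsilon\pi/2$,
$$\frac{\sin\theta}\theta\Big(\frac{\sin\theta}\theta-2\cos\theta\Big)\le\frac{2\sin^4\theta}{\varepsilon^3}.$$
Indeed, the left side is nonpositive for $\theta\le\pi/3$ and at most $1\le2\sin^4\theta$ on $[\pi/3,\pi/2]$. For $\theta\ge\pi/2$ it is at most $2\sin\theta$, and there $\sin\theta\ge\varepsilon$. With $\theta=|\omega|/2$, this becomes
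$$|1-e^{-i\omega}|^2-2\omega\sin\omega\le\frac{\omega^2\,|1-e^{-i\omega}|^4}{8\varepsilon^3}.$$
Integrate against the spectral measure of $v$ with respect to $\Omega$. The integral of $\omega\sin\omega$ equals $-\langle\Omega v,Vv\rangle$, which vanishes because $v\in\mathcal K$. Thus
$$|u|\le(8\varepsilon^3)^{-1/2}\,|\Omega w| .\tag{9}$$

*Step 3: resolvents.* For $\tau>0$, $\tau\neq1$, let $\psi(\tau)=E^T(V-\tau I)^{-1}w$. Let $\chi_1$ be a real polynomial of degree at most $2N+3$ with $\chi_1(\tau)\ne0$. Then
$$\frac1{z-\tau}\Big(1-\frac{\chi(\tau)\chi_1(z)}{\chi_1(\tau)\chi(z)}\Big)$$
is of the form $\phi/\chi$ allowed in (8). Consequently,
$$\psi(\tau)=\frac{\chi(\tau)}{\chi_1(\tau)}\,E^T\chi_1(V)\chi(V)^{-1}(V-\tau I)^{-1}w .$$
For $\tau<1$, take $\chi_1=\prod_l(1-\tau_lz)^2$, so that $\chi/\chi_1=z\,b(z)$. For $\tau>1$, take $\chi_1=z^3\prod_l(z-\tau_l)^2$, so that $\chi/\chi_1=z^{-2}b(1/z)$. On the unit circle, both quotients have modulus one, and $|1-z|\le\frac2{1+\tau}|z-\tau|$. Hence, for $0<\sigma<1$,
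$$|\psi(\sigma)|\le\frac{2\sigma|b(\sigma)|}{1+\sigma}|u|,\qquad|\psi(1/\sigma)|\le\frac{2\sigma^3|b(\sigma)|}{1+\sigma}|u| .\tag{10}$$

*Step 4: fractional powers.* For $0<t<1$ and $z\notin[0,\infty)$, we have the classical formula (see, e.g., [2, Chapter V])
$$(-z)^t=\frac{\sin\pi t}\pi\int_0^\infty\tau^{t-1}\frac z{z-\tau}\,d\tau .$$
Together with $E^Tw=0$, it gives
$$E^Te^{tL}w=\frac{\sin\pi t}\pi\int_0^\infty\tau^t\psi(\tau)\,d\tau .$$
From $\frac{\sin\pi t}\pi\le\min\{t,1-t\}$ and $1+x\le e^x$, we obtain $|\partial_t(\tau^t\frac{\sin\pi t}\pi)|\le\max\{1,\tau\}$. By (10), we may differentiate under the integral, and
$$\Big|\frac d{dt}E^Te^{tL}w\Big|\le\int_0^1|\psi(\sigma)|+\sigma^{-3}|\psi(1/\sigma)|\,d\sigma\le2|u|\int_0^1|b(\sigma)|\,d\sigma .$$
By Lemma 4, (9) and $4^{-m}\le\varepsilon^2/64$, this is at most $\frac{\sqrt\varepsilon}{10\sqrt8}|\Omega w|\le\eta|\Omega w|$. ∎

### 3.3. The rank bound

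**Theorem 6.** *Let $0<\beta<1$ and $n>p$. Let $U,\widetilde U\in St(n,p)$ be any pair, and let $r\ge0$ be its defect. Then every logarithm of $\widetilde U$ at $U$ has the form (4) with*
$$s\le1+r\Big\lceil\log_2\frac{32}{1-\beta}\Big\rceil^2 .\tag{11}$$

*Proof.* First let $n>2p$, so that Lemma 3 applies. Suppose that (11) fails, and take $W$, $R$ and $\eta\le0.04$ from Lemma 5. We construct a variation that violates (7).

Put $G(t)=E^TJe^{tL}W$. The definition of $L$ gives
$$\pi G=E^T\Omega e^{tL}W+\dot R,\qquad\dot G=-\pi R-E^TJe^{tL}\Omega W .$$
We have $\|R\|_2\le\eta/2$, since $R$ vanishes at both ends. The matrix $\Omega e^{tL}W$ has orthonormal columns, and its lower block $BR$ has norm at most $\pi\eta/2$. So both singular values of $\pi G$ lie in $[0.95,1.04]$, and
$$\|G\|_2\le\tfrac13,\qquad\|\dot G\|_2\le\tfrac43,\qquad\|R\|_2\le\tfrac\eta2,\qquad\|\dot R\|_2\le\eta.\tag{12}$$
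Since $e^{-t\Omega}=e^{tL}e^{-\pi tJ}$,
$$\Phi:=Z^TW=\cos(\pi t)R-\sin(\pi t)G,\qquad\Psi:=Z^TJW=\cos(\pi t)G+\sin(\pi t)R .$$
With $J_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, define
$$T=JWJ_2W^T,\qquad\nu=\operatorname{sym}(Z^TTZ),\qquad\Xi=TZ-Z\nu .$$
The columns of $W$ lie in $\mathcal K$, so $TZ$, $\nu$ and $\Xi$ vanish at $t=0,1$. By construction, $Z^T\Xi$ is skew-symmetric.

*The left side of (7).* Expanding $Z^TTZ=\Psi J_2\Phi^T$ gives $\nu=\operatorname{sym}(GJ_2R^T)$. From (12) and $|X_1J_2X_2^T|\le\sqrt2\,\|X_1\|_2\|X_2\|_2$, we get
$$|\nu|\le\sqrt2\,\eta/6,\qquad|\dot\nu|\le\sqrt2\,\eta .$$
By (5), $q(\Xi)=q(Z\nu)$. Writing the integrand of $q(H)$ as $|\dot H-Ha|^2-|Ha|^2-|HB^T|^2$, we find
$$q(\Xi)=\int_0^1|\dot\nu+2a\nu-\nu a|^2-|\nu a|^2\,dt\le2\Big(1+\frac\pi2\Big)^2\eta^2<2\,(0.11)^2\,\varepsilon.\tag{13}$$

*The right side of (7).* Put $D=\Xi^T\dot Z+Z^T\dot\Xi$. Since $Z^T\dot Z=2a$,
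$$\begin{aligned}D&=\Psi J_2\dot\Phi^T-\Phi J_2\dot\Psi^T-2(a\nu+\nu a)-\dot\nu\\&=-\pi\,(GJ_2G^T+RJ_2R^T)+GJ_2\dot R^T-RJ_2\dot G^T-2(a\nu+\nu a)-\dot\nu .\end{aligned}$$
The norm $|GJ_2G^T|$ is $\sqrt2$ times the product of the singular values of $G$. Passing to the skew-symmetric part removes $\dot\nu$, and (12) yields
$$\frac{|D|}{\sqrt2}\ge\frac{0.95^2}\pi-\frac{\pi\eta^2}4-\eta-\frac{2\pi}3\eta>0.16 .$$
So the right side of (7) exceeds $2\,(0.16)^2\varepsilon$, which contradicts (13).

Now let $n>p$ be arbitrary, and let $K$ be the right side of (11). If $n\le p+K$, there is nothing to prove. Otherwise, embed $\mathbb R^n$ in $\mathbb R^{n'}$ with $n'>2p$. A minimal geodesic in $St(n',p)$ spans at most $p+K$ dimensions, so an orthogonal map fixing both endpoints moves it into $\mathbb R^n$. The distances in the two manifolds thus agree. Every minimal geodesic in $St(n,p)$ is then minimal in $St(n',p)$ and obeys (11). ∎

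**Remark (the search space for a log algorithm).** Let $k$ be the minimum of $p$, $n-p$ and the bound (11). Extend $Q_r$ in any way to $Q\in St(n,k)$ with $U^TQ=0$. By Proposition 1 and Theorem 6, the matrices $UA+QB$ include a logarithm. For $\beta<1$, the problem on $St(n,p)$ therefore reduces to one on $St(p+k,p)$, and no test for the cut locus is needed.

## 4. Sharpness of the bound

### 4.1. Geodesics of defect one and large normal rank

For $\beta\ge1$, the identity (6) shows that $Y$ is minimal whenever $q\ge0$ on Dirichlet rows. We need a way to verify this condition.

Suppose that $\|\Omega\|_2<2\pi$. The real symmetric matrix $\frac{i\Omega}2\cot\frac{i\Omega}2$ acts as $\frac\omega2\cot\frac\omega2$ on the eigenspaces for $\pm i\omega$. Let $\mathcal C$ be its compression to $\mathcal F$.

**Lemma 7.** *Let $\|\Omega\|_2<2\pi$. Assume that $\mathcal C$ is positive semidefinite and that its positive eigenvalues are at least $\varrho\in(0,1]$. Then $q\ge0$ on Dirichlet rows, its kernel there has dimension $\dim\ker\mathcal C$, and*
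$$q(h)\ge\pi^2\varrho\,\Big(1-\frac{\|\Omega\|_2}{2\pi}\Big)\operatorname{dist}_{L^2}(h,\ker q)^2 .$$

*Proof.* Expand $h^T=\sum_{k\in\mathbb Z}h_ke^{2\pi ikt}$. The Dirichlet condition reads $h_0=-\sum_{k\ne0}h_k$, and
$$q(h)=q_0(h)-|Bh_0|^2,\qquad q_0(h)=\sum_{k\ne0}h_k^*P(2\pi k)h_k,\qquad P(x)=x^2I-2ixa-B^TB .$$
The matrix $P(x)$ is the Schur complement of the lower right block in $x(xI-i\Omega)$. With $g=1-\|\Omega\|_2/(2\pi)$, it follows that $P(x)\succeq gx^2I$ for real $|x|\ge2\pi$. Thus $q_0$ is a Hilbert inner product on the Dirichlet rows, and $q_0(h)\ge g\|\dot h\|_{L^2}^2\ge g\pi^2\|h\|_{L^2}^2$.

Let $\mathcal Bh=Bh_0$, and let $\mathcal B^*$ be the adjoint with respect to $q_0$. Then $\mathcal B\mathcal B^*=\sum_{k\ne0}BP(2\pi k)^{-1}B^T$. By block inversion, $BP(x)^{-1}B^T$ is the lower right block of $i\Omega(xI-i\Omega)^{-1}$. The expansion
$$\frac\omega2\cot\frac\omega2=1-\sum_{k\ge1}\frac{2\omega^2}{(2\pi k)^2-\omega^2}$$
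now gives $\mathcal B\mathcal B^*=I-\mathcal C$. The form $q$ is represented with respect to $q_0$ by $I-\mathcal B^*\mathcal B$. Apart from the eigenvalue $1$, this operator has the same spectrum as $\mathcal C$, including multiplicities. All claims follow. ∎

We now construct examples from their spectral data. Let $d\ge s\ge1$. Let $x_1,\dots,x_d$ be nonzero reals of distinct moduli, and let $\mu_1,\dots,\mu_d$ satisfy
$$\mu_jx_j>0,\qquad\sum_j\mu_jx_j^{2l}=\begin{cases}0,&0\le l\le s-2,\\1,&l=s-1.\end{cases}\tag{14}$$
For $\delta>0$, define $\omega_j\in(0,2\pi)$ by $\cot(\omega_j/2)=x_j/\delta$. Regard $\mathbb C^d$ as the Euclidean space $\mathbb R^{2d}$, and set
$$\Omega=\operatorname{diag}(i\omega_j),\qquad v_f=\Big(\sqrt{\tfrac{\mu_j}{x_j\omega_j}}\;f(ix_j)\Big)_{j=1}^d,\qquad\mathcal F=\{v_f\mid f\in\mathbb R[z],\ \deg f<s\}.\tag{15}$$

**Lemma 8.** *In an orthonormal basis adapted to $\mathcal F^\perp\oplus\mathcal F$, the operator $\Omega$ has the form (2) with $p=2d-s$ and $\operatorname{rank}B=s$. The endpoints have defect one. On Dirichlet rows, $q\ge0$ and $\ker q=\{w^TZ\mid w\in\mathcal K\}$. If $f_{s-1}$ denotes the coefficient of $z^{s-1}$ in $f$, then*
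$$\langle\mathcal Cv_f,v_f\rangle=\frac{f_{s-1}^2}{2\delta}.\tag{16}$$

*Proof.* The map $f\mapsto v_f$ is injective, since $d\ge s$. For real $f,g$ of degree less than $s$, we have $\operatorname{Im}\big(f(ix)g(-ix)\big)=x\,\phi(x^2)$ with $\deg\phi\le s-2$. Therefore
$$\langle\Omega v_f,v_g\rangle=-\sum_j\mu_j\phi(x_j^2)=0 .$$
This gives the block form, and $B$ has rank $s$ because $\Omega$ is invertible.

Next, $\langle\mathcal Cv_f,v_f\rangle=\frac1{2\delta}\sum_j\mu_j|f(ix_j)|^2$, so (14) gives (16). By Lemma 7, $q\ge0$ and $\dim\ker q=s-1$.

The operator $V$ multiplies the $j$th coordinate by $\frac{ix_j+\delta}{ix_j-\delta}$. Hence $v_f\in\mathcal K$ whenever $f(\delta)=0$, and $\dim\mathcal K\ge s-1$. By (5), the map $w\mapsto w^TZ$ sends $\mathcal K$ into $\ker q$. It is injective, as the derivative at $t=0$ shows. So it is bijective and $\dim\mathcal K=s-1$, which means that the defect is one. ∎

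### 4.2. The metrics with $\beta\ge1$

**Theorem 9.** *Let $\beta\ge1$ and $n\ge2p$. There is a pair in $St(n,p)$ of defect one all of whose logarithms have normal rank $p$.*

*Proof.* Take $d=s=p$ and $\delta=1$. Choose $|x_1|<\dots<|x_p|$ with $\operatorname{sgn}x_j=(-1)^{p-j}$. The divided difference weights $\mu_j=\prod_{l\ne j}(x_j^2-x_l^2)^{-1}$ satisfy (14). The conditions on the $x_j$ are open, so we may assume that $\omega_1,\dots,\omega_p$ are linearly independent over $\mathbb Q$. Define $Y$ by (2) with $A=a/\beta$.

By (6) and Lemma 8, $Y$ is minimal, and every minimal geodesic $Y'$ with the same endpoints has $q(Z'-Z)=0$. Hence $Z'=TZ$ for a constant matrix $T$, and $\Sigma=T^TT-I$ satisfies $Z^T\Sigma Z\equiv0$. We claim that $\Sigma=0$. Then $Y'=TY$ spans $2p$ dimensions, as required.

Let $\zeta_j$ and $\zeta_{-j}=\bar\zeta_j$ be orthonormal eigenvectors of the real matrix $\Omega$ for $i\omega_j$ and $i\omega_{-j}=-i\omega_j$. The vectors $e_j=E^T\bar\zeta_j$ are nonzero, and
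$$0=Z^T\Sigma Z=\sum_{j,k}e^{i(\omega_j+\omega_k)t}\,(\zeta_j^T\Sigma\zeta_k)\,e_je_k^T .$$
For $k\ne-j$, the frequency $\omega_j+\omega_k$ determines the unordered pair $\{j,k\}$. Since $e_je_k^T+e_ke_j^T\ne0$, we get $\zeta_j^T\Sigma\zeta_k=0$ for these pairs. So, in the model (15), $\Sigma$ multiplies the $j$th coordinate by a real number $\sigma_j$.

Finally, $\Omega v_f\in\operatorname{ran}E$ and $E^T\Sigma E=0$. For $f=z^l$ this gives
$$\sum_j\sigma_j\,\frac{\omega_j\mu_j}{x_j}\,x_j^{2l}=0,\qquad0\le l<p .$$
This Vandermonde system forces all $\sigma_j$ to vanish. ∎

### 4.3. Approximate reduction for the Euclidean metric

We next bound from below the energy that is lost by giving up dimensions.

**Proposition 10.** *Let $\Omega$ be as in (2) with $\|\Omega\|_2\le2\pi$, and let $0<\lambda\le1$. Assume that*

1. *$q(h)\ge\lambda\operatorname{dist}_{L^2}\big(h,\{w^TZ\mid w\in\mathcal K\}\big)^2$ for all Dirichlet rows $h$;*
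2. *$|v_0+\Omega v_1+\Omega^2v_2|^2\ge\lambda^2\,(|v_0|^2+|v_1|^2+|v_2|^2)$ for all $v_0,v_1,v_2\in\mathcal F$.*

*Let $k\ge1$, and let $Z'$ be a curve in $St(n,p)$ with the endpoints of $Z$ whose columns stay in a subspace of dimension at most $p+s-k$. Then $q(Z'-Z)\ge c\lambda^{29}k$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker B$. Since $\mathcal F+\Omega\mathcal F=\operatorname{ran}B^T\times\mathbb R^s$, assumption 2 gives
$$|B^Ty|\ge\lambda|y|,\qquad2\,|\Pi aB^Ty|\ge\lambda|y|\qquad(y\in\mathbb R^s).\tag{17}$$

*Step 1: two lower bounds.* We show that
$$\|\xi^TZ\|_{L^2}\ge c\lambda^3|\xi|,\qquad\|Z^T\Sigma Z\|_{L^2}\ge c\lambda^{11}|\Sigma|\tag{18}$$
for all $\xi\in\mathbb R^{p+s}$ and all symmetric $\Sigma$ with $E^T\Sigma E=0$.

We use the following observation for $l=1,2$. Suppose that the Taylor coefficients of $F$ at $0$ satisfy $|F_0|+\dots+|F_l|\ge\theta M$ with $0<\theta\le1$, and that $|F^{(l+1)}|\le CM$ on $[0,1]$. In $L^2(0,t_0)$, the Taylor polynomial has norm at least $c\,t_0^{l+1/2}\theta M$, and the remainder has norm at most $Ct_0^{l+3/2}M$. Taking for $t_0$ a small multiple of $\theta$ gives $\|F\|_{L^2}\ge c\,\theta^{l+3/2}M$.

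For $\xi=(x,y)$ and $F=Z^T\xi$, we have $F_0=x$ and $F_1=-2ax+B^Ty$. By (17), the observation applies with $l=1$, $M=|\xi|$ and $\theta=c\lambda$.

For $\Sigma=\begin{pmatrix}0&\Sigma_1\\\Sigma_1^T&\Sigma_2\end{pmatrix}$ and $F=Z^T\Sigma Z$, put $\Gamma=\Sigma_1B$. Then
$$F_1=\Gamma+\Gamma^T,\qquad F_2=B^T\Sigma_2B-2a\Gamma+2\Gamma^Ta+\Gamma a-a\Gamma^T .$$
Since $\Pi B^T=0$, we get $\Pi(F_2+2aF_1-F_1a)=\Pi aB^T\Sigma_1^T$. Now (17) gives first $|\Sigma_1|\le C\lambda^{-1}(|F_1|+|F_2|)$ and then $|\Sigma_2|\le C\lambda^{-3}(|F_1|+|F_2|)$. The observation applies with $l=2$, $M=|\Sigma|$ and $\theta=c\lambda^3$. This proves (18).

*Step 2: comparison with a linear image of $Z$.* Project the rows of $Z'-Z$ orthogonally in $L^2$ onto $\{w^TZ\mid w\in\mathcal K\}$. By assumption 1,
$$Z'-Z=T_1Z+H,\qquad T_1E=0,\qquad\|H\|_{L^2}^2\le\lambda^{-1}q(Z'-Z).$$
For a unit vector $y\in\mathbb R^n$, the row $y^TT_1Z$ is the projection of $y^T(Z'-Z)$ and has norm at most $2$. So $\|T_1\|_2\le C\lambda^{-3}$ by (18).

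Let $T$ be the sum of $T_1$ and the inclusion $\mathbb R^{p+s}\subset\mathbb R^n$, and let $\Sigma=T^TT-I$. Then $E^T\Sigma E=0$ and $Z'=TZ+H$. From $Z'^TZ'=I$ we obtain
$$Z^T\Sigma Z=-Z'^TH-H^TTZ .$$
Hence $|\Sigma|\le C\lambda^{-14}\|H\|_{L^2}$ by (18).

*Step 3: counting dimensions.* Let $\Pi'$ project onto the orthogonal complement of the subspace that carries $Z'$. Then $\Pi'TZ=-\Pi'H$, and (18), applied row by row, gives $|\Pi'T|\le C\lambda^{-3}\|H\|_{L^2}$. The kernel of $(I-\Pi')T$ contains orthonormal vectors $\xi_1,\dots,\xi_k$. Thus
$$k=\sum_{j=1}^k\big(|T\xi_j|^2-\xi_j^T\Sigma\xi_j\big)\le|\Pi'T|^2+\sqrt k\,|\Sigma| .$$
It follows that $k\le2|\Pi'T|^2+|\Sigma|^2\le C\lambda^{-29}q(Z'-Z)$. ∎

**Lemma 11.** *For every $m\ge1$, there is an example of the form (15) with $s=2m$ and $p=4m$ that satisfies the assumptions of Proposition 10 with $\lambda=e^{-C\sqrt m}$.*

*Proof.* Here $X\lesssim X'$ means $X\le e^{C\sqrt m}X'$, and $\approx$ means that both directions hold. Constants and powers of $m$ are absorbed by this notation.

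*Step 1: the nodes.* Let $d=3m$ and $\ell_j=e^{j/\sqrt m}$. Split $\{1,\dots,3m\}$ into the residue classes $\mathcal I_0,\mathcal I_1,\mathcal I_2$ modulo $3$. Put $x_j=\ell_j$ on $\mathcal I_0$ and $x_j=-\ell_j$ otherwise.

Define $\mu_j$ by letting $\sum_j\mu_j\phi(\ell_j^2)$ be the average of two divided differences of $\phi$. The first uses the nodes $\ell_j^2$ with $j\in\mathcal I_0\cup\mathcal I_1$, and the second those with $j\in\mathcal I_0\cup\mathcal I_2$. In each, the two classes alternate and the largest of the $2m$ nodes belongs to $\mathcal I_0$. So (14) holds with $s=2m$.

*Step 2: interpolation estimates.* Let $\Lambda_k=\prod_{j\in\mathcal I_0}(\ell_k+\ell_j)$. For each class $\mathcal I$ and each $k$,
$$\prod_{j\in\mathcal I}(\ell_k+\ell_j)\approx\Lambda_k\approx\prod_{j\in\mathcal I\setminus\{k\}}|\ell_k-\ell_j| .\tag{19}$$
For the first relation, note that changing the class changes each of the $m$ factors by a ratio of at most $e^{2/\sqrt m}$. For the second, a single factor $\ell_k+\ell_j$ is $\approx1$, and
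$$\frac{|\ell_k-\ell_j|}{\ell_k+\ell_j}=\tanh\frac{|k-j|}{2\sqrt m},\qquad\sum_{l\ge1}\log\coth\frac l{2\sqrt m}\le2\sqrt m\int_0^\infty\log\coth x\,dx\le C\sqrt m .$$
In particular, $\sqrt{\mu_k/x_k}\approx\Lambda_k^{-2}$.

For complex polynomials of degree less than $2m$, define the norm
$$[f]=\max_{k,\pm}\ \Lambda_k^{-2}\,|f(\pm i\ell_k)| .$$
It is invariant under conjugation of the coefficients. Consider the two sets of $2m$ nodes
$$\mathcal X_1=\{\pm i\ell_j\mid j\in\mathcal I_0\},\qquad\mathcal X_2=\{-i\ell_j\mid j\in\mathcal I_1\cup\mathcal I_2\}.$$
For either set, (19) shows that the Lagrange polynomial of a node of modulus $\ell_j$ has modulus $\lesssim\Lambda_k^2/\Lambda_j^2$ at $\pm i\ell_k$. Hence restricting the maximum in $[f]$ to $\mathcal X_1$, or to $\mathcal X_2$, changes it by a factor $\approx1$.

*Step 3: assumption 2.* Let $0<\delta\le1$. The distance of $\omega_j$ from $0$ for $j\in\mathcal I_0$, and from $2\pi$ for the other $j$, is $2\arctan(\delta/\ell_j)\approx\delta$. For real polynomials $f_0,f_1,f_2$ of degree less than $2m$, put $M=[f_0]+[f_1]+[f_2]$ and
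$$y_j=\sqrt{\mu_j/x_j}\;\big(f_0+i\omega_jf_1-\omega_j^2f_2\big)(ix_j).$$
Thus $y=\operatorname{diag}(\sqrt{\omega_j})\,(v_{f_0}+\Omega v_{f_1}+\Omega^2v_{f_2})$.

Since $f_0$ is real, the coordinates in $\mathcal I_0$ control it on all of $\mathcal X_1$. The remaining coordinates control $f_0-4\pi^2f_2+2\pi if_1$ on $\mathcal X_2$. By Step 2,
$$[f_0]+[f_0-4\pi^2f_2+2\pi if_1]\lesssim|y|+\delta M .$$
Separating the real and imaginary parts of the coefficients gives $M\le e^{C_1\sqrt m}(|y|+\delta M)$, with an absolute constant $C_1>0$ independent of $\delta$. Now fix $\delta=\frac12e^{-C_1\sqrt m}$. Then $M\lesssim|y|$. Moreover, $\omega_j\approx1$ and hence $|v_f|\approx[f]$ for real $f$. Assumption 2 follows.

*Step 4: assumption 1.* With this $\delta$, we have $1-\|\Omega\|_2/(2\pi)\approx1$. The monic polynomial
$$f(z)=z\prod_{j\in\mathcal I_0,\ j<3m}(z^2+\ell_j^2)$$
has degree $2m-1$ and satisfies $[f]\le1$. By (16), the only positive eigenvalue of $\mathcal C$ is at least $(2\delta|v_f|^2)^{-1}\gtrsim1$. Lemmas 7 and 8 give assumption 1. ∎

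For $k\ge r$, let $\operatorname{dist}_1^{(k)}(U,\widetilde U)$ be the least Euclidean length of a curve in $St(n,p)$ from $U$ to $\widetilde U$ whose columns stay in a subspace of dimension at most $p+k$.

**Theorem 12.**

*(a) Let $U,\widetilde U\in St(n,p)$ have defect $r$. For all integers $j\ge6$ and $k\ge1+rj^2$,*
$$\operatorname{dist}_1^{(k)}(U,\widetilde U)^2\le\frac{\operatorname{dist}_1(U,\widetilde U)^2}{1-2^{5-j}} .$$

*(b) There is an absolute constant $C_0>0$ with the following property. For all integers $m,r\ge1$, $p\ge4mr$ and $n\ge2p$, some pair in $St(n,p)$ of defect $r$ satisfies*
$$\operatorname{dist}_1^{(mr)}(U,\widetilde U)^2\ge\big(1+e^{-C_0\sqrt m}\big)\operatorname{dist}_1(U,\widetilde U)^2 .$$

*Proof.* (a) Take a minimal geodesic for $\beta=1-2^{5-j}$. By Theorem 6, it spans at most $p+1+rj^2$ dimensions. Its Euclidean energy is bounded by (1).

(b) Form the direct sum of $r$ copies of the example of Lemma 11, and append $p-4mr$ constant columns, on which $a$ and $B$ vanish. The defect is $r$, and $s=2mr$. Both assumptions of Proposition 10 pass to this direct sum with the same $\lambda$, since $q(h)=\|\dot h\|_{L^2}^2\ge\pi^2\|h\|_{L^2}^2$ on the appended columns.

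Define $Y$ by (2) with $\beta=1$. By (6), it is minimal, and
$$\operatorname{dist}_1(U,\widetilde U)^2=|a|^2+|B|^2\le\tfrac12|\Omega|^2\le12\pi^2mr .$$
By (6) and Proposition 10 with $k=mr$, the energy of any competitor in $p+mr$ dimensions is larger by at least $e^{-C\sqrt m}\,mr$. The claim follows. ∎

### 4.4. The metrics with $\beta<1$

**Theorem 13.** *Let $0<\beta<1$, $1\le r\le p$ and $n\ge2p$. There is a pair in $St(n,p)$ of defect $r$ all of whose logarithms have normal rank*
$$s\ge c\,\min\Big\{p,\ r\log^2\frac2{1-\beta}\Big\},$$
*where $c>0$ is an absolute constant.*

*Proof.* Put
$$x=\min\Big\{\frac p{4r},\ \frac{\log^2(2/\varepsilon)}{(C_0+2)^2}\Big\}.$$
It suffices to achieve $s\ge rx/2$. If $x<1$, any pair of defect $r$ will do, since $s\ge r$.

Otherwise, let $m=\lfloor x\rfloor\ge x/2$ and take the pair of Theorem 12(b). We have $\log(2/\varepsilon)\ge C_0\sqrt m+2$. Hence $\varepsilon<\frac12$ and
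$$\beta^{-1}-1\le2\varepsilon\le4e^{-2}e^{-C_0\sqrt m}<e^{-C_0\sqrt m}.$$
By (1), the Euclidean energy of every $\beta$-minimal geodesic is smaller than $\operatorname{dist}_1^{(mr)}(U,\widetilde U)^2$. Such a geodesic must span more than $p+mr$ dimensions, so $s>mr$. ∎

## 5. Discussions

Fix $n\ge2p$ and $1\le r\le p$. Let $\kappa_\beta(p,r)$ be the least $k$ such that every pair of defect at most $r$ has a logarithm of normal rank at most $k$. This is the number of columns that must be added to $U$ if nothing is known about the distance of the data. Theorems 6, 9 and 13 give
$$\kappa_\beta(p,r)\asymp\min\Big\{p,\ r\log^2\frac2{1-\beta}\Big\}\quad(0<\beta<1),\qquad\kappa_\beta(p,r)=p\quad(\beta\ge1),$$
with absolute implied constants.

For each fixed $\beta<1$, the local reduction of [13] thus remains valid globally at the price of a constant factor. The Euclidean metric is the first member of the family for which this fails. There, Theorem 12 supplies an approximate reduction with the best possible type of convergence. The distinction between local and global matters, because the injectivity radius is at most $\pi$ [9], whereas the diameter grows with $p$ [5].

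The constants have not been optimized, and for $\beta<1$ we determine only the order of $\kappa_\beta$. For the canonical metric, (11) reads $s\le36r+1$, so the explicit bound is informative only if $r$ is small relative to $p$. The results locate a minimal geodesic. Whether a particular iteration converges to it is a separate question.
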